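# When do repeated samples make stochastic gradient descent blow up? A sharp threshold in Gaussian phase retrieval

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that a unit vector $x^\star\in\mathbb R^n$ is observed through $y_i=(a_i^Tx^\star)^2$, where the rows $a_1,\dots,a_m\sim\mathcal N(0,I)$ are independent. Consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \frac1m\sum_{i=1}^mJ_i(x),\qquad J_i(x)=\frac14\big((a_i^Tx)^2-y_i\big)^2 .$$

This is the real case of the *Wirtinger flow* objective of [CLS15]. Stochastic gradient descent (SGD) draws independent uniform indices $i_t\in\{1,\dots,m\}$ and sets

$$x^{(t+1)}=x^{(t)}-\mu\,\phi\big(u_{i_t},a_{i_t}^Tx^{(t)}\big)\,a_{i_t},\qquad u_i=a_i^Tx^\star,\quad \phi(u,s)=(s^2-u^2)s. \tag{1}$$

Lee and İnan [Lİ] ask when a batch method can be made incremental, with a fixed step size and no loss of convergence. Their motivation is that incremental methods for two other phase retrieval losses converge linearly with $\mu=c/n$ and $m=O(n)$ [KÖ16, ZL16]. They prove the same for consistent Gaussian least squares. They point to a perfect fit, i.i.d. sensing vectors and the form of the loss as the likely explanation, and they set aside truncation of the gradient as a deciding factor.

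We show how far this picture extends to (1). Here the fit is perfect, the rows are i.i.d., and batch gradient descent converges with a constant step when $m\ge n\,\mathrm{polylog}\,n$ [CCFM19]. Nevertheless SGD can escape to infinity, and truncation is what prevents it. Write

$$m=n\cdot 3^{(\theta+o(1))\log n/\log\log n},\qquad \frac1\mu=(\beta+o(1))\,n\log n ,$$

with $\beta<\infty$. Let $x^{(0)}$ be independent of the data, within a small constant of $x^\star$, and at least a fixed distance from the line $\mathbb Rx^\star$. Let $n\mu$ be at most a small constant. With probability tending to one:

- If $\theta+\beta>1$ and $n e^{(\log n)^{2/3}}\le m\le n^2$, then SGD converges linearly to $x^\star$ (Theorem 1).
- If $\theta+\beta<1$ and $m\ge C_0n$, then $\|x^{(t)}\|\to\infty$ (Theorem 2). This also holds from a Gaussian random start.
- If gradients are truncated at level $\log n$, then SGD converges linearly whenever $n\log^{20}n\le m\le n^2$ (Lemma 2).

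In particular, for every small constant $c$, the step size $\mu=c/n$ has the sample threshold

$$m=n\cdot3^{(1+o(1))\log n/\log\log n}.$$

This exceeds every $n\,\mathrm{polylog}\,n$ and is below every $n^{1+\varepsilon}$.

The following heuristic explains the threshold. About $n^{1-\beta}$ of the first $n$ sampled rows have $n\mu u_i^2>2$. On such a row the update overshoots, and each prompt revisit roughly cubes $a_i^Tx$. After about $\log_3\log n$ revisits the overshoot is polynomial in $n$, which ruins the whole iterate. Each revisit has probability about $n/m$, so about $n^{1-\beta-\theta}$ rows get this far. The work lies in controlling the interaction between rows, particularly once it is no longer small.

The closest earlier work is by Chen, Balasubramanian, Ghosal and Agrawalla [CBGA23]. They reduce batch gradient descent on *orthogonal* data to a cubic map and find its divergence threshold, which is the constant 2 above. Doubly exponential growth under superlinear updates is known from [HJK11, AD19]. Our convergence proof adapts the leave-one-out method of [MWCC20, CCFM19] from batch to stochastic iterates. Fan and Wang [FW26] derive mean-field equations for multi-pass SGD with $m$ proportional to $n$. Truncation was seen numerically to matter for the Poisson loss in [CC15, KÖ16], but that loss has a singular gradient, which harms the batch method too. We know of no earlier threshold for (1) on reused Gaussian data, nor a proof that it diverges with high probability where batch gradient descent converges.

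Throughout, $n\to\infty$, $m\le n^2$, $x^{(0)}$ is deterministic with $\|x^{(0)}\|\le2$, and

$$\ell=\log n,\quad k=\log_3\ell,\quad \alpha=\frac mn,\quad\eta=n\mu,\quad \frac{k\log\alpha}{\ell}\to\theta\in[0,\infty],\quad\frac1{\eta\ell}\to\beta\in[0,\infty).$$

"With high probability" (w.h.p.) means with probability $1-o(1)$ over the data and the indices. Constants $C,c$ do not depend on $n$, and inequalities are for large $n$. Time $t$ is a *visit* to row $i_t$. We write $h^{(t)}=x^{(t)}-x^\star$ and $s_i(t)=a_i^Tx^{(t)}$. Gaussian tail bounds give, w.h.p. for all $i\ne j$,

$$\|a_i\|^2=(1+o(1))n,\qquad|a_i^Ta_j|\le C\sqrt{n\ell},\qquad|u_i|,|s_i(0)|\le C\sqrt\ell, \tag{2}$$

and we use these without comment. In the variables $v=\sqrt\eta\,u_i$ and $z=\sqrt\eta\,s_i$, a visit to a row with $\|a_i\|^2=n$ applies the map

$$f_v(z)=z(1+v^2-z^2).$$

## 2 Convergence

We analyze a truncated algorithm, and then show that its truncation is never triggered. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. *Truncated SGD* is (1) with $\phi$ replaced by

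$$\phi_L(u,s)=\phi(u,s)\chi(u/L)\chi(s/L).$$

Let $\mathcal B(r)$ be the ball of radius $r$ around $x^\star$, and let $T_*=\lceil2\ell/\mu\rceil\le Cn\ell^2$. The population gradient of the untruncated loss is

$$\bar G(x)=(3\|x\|^2-1)x-2\langle x,x^\star\rangle x^\star .$$

We first state three lemmas about truncated SGD. They are proved in the appendix.

**Lemma 1.** *There are absolute constants $\delta_0,\eta_0\in(0,1/10)$ with the following property. If $\ell\le L\le\alpha^{1/20}$ and $\eta\le\eta_0$, then w.h.p., for all $x,x'\in\mathcal B(3\delta_0)$ and all $i$:*

*(a) $\frac1m\sum_j\big\|x-x'-\mu\big(\phi_L(u_j,a_j^Tx)-\phi_L(u_j,a_j^Tx')\big)a_j\big\|^2\le(1-2\mu)\|x-x'\|^2$;*

*(b) $\big\|\frac1m\sum_j\phi_L(u_j,a_j^Tx)^2a_ja_j^T\big\|\le C$;*

*(c) $\Delta_i(x)=\frac1m\sum_{j\ne i}\phi_L(u_j,a_j^Tx)a_j-\bar G(x)$ vanishes at $x^\star$ and is $\alpha^{-1/3}$-Lipschitz on $\mathcal B(3\delta_0)$.*

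**Lemma 2.** *Assume also that $x^{(0)}\in\mathcal B(\delta_0)$. There is an event $\mathcal E$ of probability $1-o(1)$ on which truncated SGD stays in $\mathcal B(2\delta_0)$ and has $\|h^{(t)}\|\le1/n$ for all $t\ge T_*$. Moreover,*

$$\mathbb E\big[\|h^{(t)}\|^2\mathbf 1_{\mathcal E}\big]\le(1-2\mu)^t\|h^{(0)}\|^2\quad\text{for all }t\ge0. \tag{3}$$

**Lemma 3.** *Assume in addition that $\ell\log L=o(\log^2\alpha)$. There is $\varrho=C\sqrt{\eta\ell}$ such that, w.h.p., whenever $t'\le t\le T_*$ and row $i$ has no visit in $[t',t)$, truncated SGD satisfies*

$$|s_i(t)|\le\max\{|s_i(t')|,\ 1.2|u_i|+\varrho\}+\varrho .$$

Thus a row can become large only through its own visits. This yields the convergence result.

**Theorem 1.** *Let $ne^{\ell^{2/3}}\le m\le n^2$, $\eta\le\eta_0$ and $\|x^{(0)}-x^\star\|\le\delta_0$. If $\theta+\beta>1$, then the untruncated iterates (1) satisfy (3) for an event $\mathcal E$ of probability $1-o(1)$. In particular, $x^{(t)}\to x^\star$ w.h.p.*

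*Proof.* Choose $\varepsilon\in(0,1)$ and $b\in[0,1)$ with

$$b\theta+(1-\varepsilon/2)\beta>1.$$

If $\beta>1$, we take $b=0$ and read $b\theta$ as 0. Otherwise $\theta>0$, so $\log\alpha\ge c\ell/k$. In both cases $L=\exp(3\ell^b\log\ell)$ satisfies the hypotheses of Lemmas 1–3. It suffices to show that w.h.p. truncated SGD has $|s_i(t)|\le L$ at every visit, since the two algorithms then coincide. For $t\ge T_*$ this follows from Lemma 2. Consider the times before $T_*$.

Call row $i$ *safe* if $\beta>0$, $\eta u_i^2\le2-\varepsilon$ and $\sqrt\eta\,|a_i^Th^{(0)}|\le1/4$. For a safe row put $v=\sqrt\eta\,u_i$ and $B=(2+v^2-\varepsilon/6)^{1/2}\le2$. We have $|f_v(\pm B)|=B(1-\varepsilon/6)$. The squared critical value of $f_v$ is

$$\tfrac4{27}(1+v^2)^3\le\tfrac43(1+v^2)\le B^2-\varepsilon/6 .$$

Hence $|f_v|\le B-\varepsilon/24$ on $[-B,B]$.

Both $1.2|v|$ and $|v|+1/4$ are at most $B-1/4$. Also $\sqrt\eta\,\varrho=o(1)$, because $\beta>0$. By Lemma 3 and induction over visits, $\sqrt\eta\,|s_i|\le B-\varepsilon/30$ at time 0 and just after each visit, and $\sqrt\eta\,|s_i|\le B$ throughout. So safe rows have $|s_i|\le C\sqrt\ell\le L$.

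A row is unsafe with probability $\pi\le n^{-(1-\varepsilon/2)\beta+o(1)}$, independently of the indices. The expected number of unsafe rows with more than $\lceil bk\rceil$ visits is therefore at most

$$m\pi\,(T_*/m)^{\lceil bk\rceil+1}\le n^{1-b\theta-(1-\varepsilon/2)\beta+o(1)}\to0 .$$

By Lemma 3, every row has $|s_i|\le\ell$ up to its first visit. If $|s_i|\le Q$ at a visit, where $Q\ge\ell$, then $|s_i|\le Q+2\eta_0Q^3+\varrho\le Q^3$ up to the next one. So w.h.p. all unsafe rows satisfy $|s_i|\le\ell^{3^{\lceil bk\rceil}}\le L$. □

## 3 Divergence

In this section we assume the following, where $C_0$ is a large absolute constant and $\delta>0$ is fixed:

$$m\ge C_0n,\qquad\eta\le1,\qquad\operatorname{dist}(x^{(0)},\mathbb Rx^\star)\ge\delta,\qquad\theta+\beta<1. \tag{4}$$

In particular, $m=n^{1+o(1)}$ and $\eta\ge1/\ell$. Fix $\theta'\in(\theta,1-\beta)$ and put

$$\varepsilon=\theta'/10,\qquad p=n^{-\theta'/k},\qquad w=\lceil pm\rceil,\qquad T=\lceil\ell^2\rceil w,\qquad\nu=\lceil k^2\rceil .$$

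We divide $[0,T)$ into *windows* of length $w$. Note that $T/n\le e^{-c\ell/k}$. W.h.p. no row has more than $\nu$ visits before $T$, since $m(T/m)^\nu\to0$.

Define the *kick* $\kappa_t=-\eta\,\phi(u_{i_t},s_{i_t}(t))$, so that $x^{(t+1)}=x^{(t)}+\kappa_ta_{i_t}/n$. Then

$$s_j(t)=s_j(0)+\frac{\|a_j\|^2}n\sum_{\tau<t,\ i_\tau=j}\kappa_\tau+\xi_j(t),\qquad \xi_j(t)=\frac1n\sum_{\tau<t,\ i_\tau\ne j}\kappa_\tau\,a_j^Ta_{i_\tau}. \tag{5}$$

The *record* $M_j(t)$ is the maximum of $\ell^{10}$ and the moduli of the kicks of row $j$ before time $t$. Row $j$ becomes *disturbed* at the first time $t$ with $|\xi_j(t)|>M_j(t)/10$, and it stays disturbed afterwards.

Define levels $\Lambda_r=\ell^{1+10\cdot3^r}$, so that $\Lambda_{r+1}=\Lambda_r^3/\ell^2$, and let $r_1=\lfloor(1-\varepsilon)k\rfloor$. We use two counts:

- $U_r(t)$ is the number of rows that made a kick of modulus at least $\Lambda_r$ before time $t$, while undisturbed.
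- $D_r(t)$ is the number of rows that became disturbed at some time $t'\le t$ with $M_j(t')\ge\Lambda_r$.

The count $U_r(t)$ is nondecreasing in $t$ and nonincreasing in $r$. Call the run *calm* if $\sum_{t<T}\kappa_t^2\le n\ell^2$. The next four lemmas are proved in the appendix.

**Lemma 4.** *W.h.p., if the run is not calm, then $\|x^{(t)}\|\ge\ell/2$ for all $t\ge T$ and $\|x^{(t)}\|\to\infty$.*

**Lemma 5.** *W.h.p., at every visit $t<T$ to an undisturbed row $j$, we have $|\kappa_t|\le\ell^2M_j(t)^3$. If moreover $M_j(t)>\ell^{10}$, then $|\kappa_t|\ge M_j(t)^3/\ell^2$. Consequently, $r$ undisturbed visits produce a record of at most $\ell^{11\cdot3^r}$.*

**Lemma 6.** *Let $\varepsilon'=(1-\beta-\theta')/2$. Then $U_0(w)\ge n^{\theta'+\varepsilon'}$ w.h.p.*

**Lemma 7.** *W.h.p., if the run is calm, then for all $t\le T$ and $r\ge0$,*

$$D_r(t)\le2\ell^4+U_r(t)/\ell+n^{-2\varepsilon}U_{r_1}(t).$$

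Lemma 7 is the main estimate. Very large kicks do interfere with other rows, but the lemma limits how many of the growing rows they can disturb.

**Theorem 2.** *Under (4), w.h.p. the iterates (1) satisfy $\|x^{(t)}\|\ge\frac12\log n$ for all $t\ge T=o(n)$, and $\|x^{(t)}\|\to\infty$ as $t\to\infty$.*

*Proof.* We first claim that w.h.p., for every window $[t,t+w)$ and every $r\le k$,

$$pU_r(t)\ge\ell^2\ \text{ and }\ D_r(t+w)\le\tfrac14U_r(t)\quad\Longrightarrow\quad U_{r+1}(t+w)\ge\tfrac14pU_r(t). \tag{6}$$

Condition on the data and on the past at time $t$, and let $U=U_r(t)$. Call a step a *success* if it visits one of these $U$ rows, that row is still undisturbed, and it has not yet been visited in this window. By Lemma 5, the successes give distinct rows counted in $U_{r+1}(t+w)$.

Any of the $U$ rows that becomes disturbed is counted in $D_r$. As long as $D_r\le U/4$ and there have been fewer than $pU/4$ successes, the next step succeeds with conditional probability at least $U/(2m)$. So (6) fails with probability at most

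$$\mathbb P\big(\mathrm{Bin}(w,U/(2m))<pU/4\big)\le e^{-pU/16}\le e^{-\ell^2/16}.$$

A union bound proves the claim.

Now assume (6) and the conclusions of Lemmas 4–7, and suppose that the run is calm. The product $\prod_{r=0}^{\lceil k\rceil}(1+U_r(t))$ is nondecreasing and at most $(1+m)^{k+2}$, so it doubles only $O(k\ell)$ times. There are $\lceil\ell^2\rceil$ windows. Hence some window $[t,t+w)$ with $t\ge w$ satisfies

$$U_r(t+w)\le2U_r(t)+1\qquad\text{for all }0\le r\le\lceil k\rceil .$$

Write $U_r=U_r(t)$. We show by induction that $U_{r+1}\ge(p/10)U_r$ for all $r<\lceil k\rceil$.

If this holds below $r$, then Lemma 6 gives $U_r\ge(p/10)^{k+1}U_0\ge n^{\varepsilon'-o(1)}$, so $pU_r\ge\ell^2$. We also have

$$U_{r_1}\le(10/p)^{\varepsilon k+2}U_r\le n^\varepsilon U_r,$$

by monotonicity if $r\le r_1$ and by the induction hypothesis otherwise. Lemma 7 then gives

$$D_r(t+w)\le2\ell^4+(2U_r+1)/\ell+n^{-2\varepsilon}(2n^\varepsilon U_r+1)\le U_r/4 .$$

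By (6), $2U_{r+1}+1\ge pU_r/4$, which completes the induction.

It follows that $U_{\lceil k\rceil}\ge1$. So some kick has modulus at least $\Lambda_{\lceil k\rceil}\ge\ell^{10\ell}>\ell\sqrt n$, contradicting calmness. Lemma 4 finishes the proof. □

An independent start $x^{(0)}\sim\mathcal N(0,I/n)$ meets our conditions w.h.p., with $\delta=1/2$. From that start, batch gradient descent with a small constant step converges linearly to $\pm x^\star$ w.h.p. when $m\ge n\,\mathrm{polylog}\,m$ [CCFM19, Theorem 1]. So for $\mu=c/n$ with $c\le1$, and for every $m$ from this size up to $n\cdot3^{0.99\log n/\log\log n}$, the batch method succeeds and SGD diverges, on the same data and from the same point.

## 4 Discussion and future work

The line $\theta+\beta=1$ separates linear convergence from divergence, under the hypotheses of Theorems 1 and 2. Three consequences bear on the question of [Lİ].

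- A perfect fit, Gaussian rows and convergence of the batch method do not guarantee convergence of SGD at the step size $c/n$.
- Truncation can be the deciding factor. For $n\log^{20}n\le m\le n\cdot3^{0.99\log n/\log\log n}$, Lemma 2 and Theorem 2 give opposite outcomes from the same warm start.
- At $m=ne^{(\log n)^{2/3}}$ the critical step size is $(1+o(1))/(n\log n)$. Since $\max_i\|\nabla^2J_i(x^\star)\|=(4+o(1))n\log n$, this is twice the step at which a single sample first becomes linearly unstable.

Several cases remain open.

- We prove convergence without truncation only for $m\ge ne^{(\log n)^{2/3}}$. We expect the same step-size threshold for $m=n\,\mathrm{polylog}\,n$, where we have only the divergence half.
- Our starting point is independent of the data, so spectral initialization on the same sample is not covered.
- We do not treat the critical line, complex measurements, or sampling without replacement.

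## 5 Appendix

We use the following standard facts. For the Gaussian ones, and for Bernstein's inequality and the VC bound, see [Ver18].

- (Ville) A nonnegative supermartingale $Y$ ever exceeds $\lambda$ with probability at most $Y_0/\lambda$.
- (Freedman) A martingale starting at 0, with increments bounded by $b$ and total conditional variance at most $V$, ever exceeds $\lambda$ with probability at most $\exp(-\lambda^2/(2V+2b\lambda))$.
- (Sudakov–Fernique) Of two centered Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum.
- (Gaussian concentration) The supremum of a centered Gaussian process with variances at most $\sigma^2$ exceeds its mean by $\lambda$ with probability at most $e^{-\lambda^2/2\sigma^2}$.
- The singular values of a standard Gaussian $N\times n$ matrix, $N\le n$, lie within $\sqrt N+\lambda$ of $\sqrt n$, except with probability $2e^{-\lambda^2/2}$.

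### 5.1 Proof of Lemma 1

Let $\psi:\mathbb R^2\to\mathbb R$ be bounded by $\Gamma$ and $\Gamma$-Lipschitz. Then w.h.p.

$$\sup_{\|x\|\le2}\Big\|\frac1m\sum_j\psi(u_j,a_j^Tx)a_ja_j^T-\mathbb E\,\psi(u_1,a_1^Tx)a_1a_1^T\Big\|\le C\Gamma\sqrt{\ell/\alpha}. \tag{7}$$

Indeed, for fixed $x$ and a fixed unit vector $e$, the variables $\psi(u_j,a_j^Tx)(a_j^Te)^2$ have sub-exponential norm at most $C\Gamma$. Bernstein's inequality gives the stated deviation with failure probability $e^{-C'n\ell}$, for any desired $C'$. Take a union bound over an $n^{-3}$-net of $x$ and a $1/4$-net of $e$. The discretization error in $x$ is at most $C\Gamma n^{-3/2}$.

Apply (7) to $\partial_s\phi_L$ with $\Gamma=CL^2$, and to $(\partial_s\phi_L)^2$ and $\phi_L^2$ with $\Gamma=CL^6$. The errors are $O(\alpha^{-3/8})$ in the first case and $o(1)$ in the other two. The last two population matrices have norm at most $C$, because $|\phi_L|\le|\phi|$ and $|\partial_s\phi_L|\le C(u^2+s^2)$. This proves (b).

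Since $L\ge\ell$, the first population matrix is within $e^{-c\ell^2}$ of

$$\nabla\bar G(x)=(3\|x\|^2-1)I+6xx^T-2x^\star x^{\star T}.$$

Removing one row changes the empirical matrix by at most $CL^2/\alpha$. Together with $\phi_L(u,u)=0$, this proves (c).

For (a), choose $\delta_0$ so small that, on $\mathcal B(3\delta_0)$, we have $\nabla\bar G\succeq1.75I$ and both $3\|x\|^2-1$ and $2\langle x,x^\star\rangle$ lie in $[1.9,2.1]$. Put $d=x-x'$. The difference of the $\phi_L$ values is $\lambda_ja_j^Td$, where $\lambda_j$ is the average of $\partial_s\phi_L$ along the segment from $x'$ to $x$. By the bounds above and Jensen's inequality,

$$\frac1m\sum_j\lambda_j(a_j^Td)^2\ge1.5\|d\|^2,\qquad\frac1m\sum_j\lambda_j^2(a_j^Td)^2\le C\|d\|^2 .$$

So the left side of (a) is at most $(1-3\mu+C\mu\eta)\|d\|^2$. Take $\eta_0$ small. □

### 5.2 Proof of Lemma 2

Condition on data satisfying (2) and Lemma 1, and stop at the first exit from $\mathcal B(2\delta_0)$. By part (a) with $x'=x^\star$, both $\|h^{(t)}\|^2$ and $(1-2\mu)^{-t}\|h^{(t)}\|^2$ are supermartingales.

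The increments of the first are at most $CL^6/n$ in modulus. By Freedman's inequality, an exit by time $T_*$ has probability at most $\exp(-cn^2/(T_*L^{12}))=o(1)$.

By Ville's inequality, the second stays below $n$ with probability at least $1-1/n$. On these two events $\|h^{(t)}\|^2\le n^{-3}$ for $t\ge T_*$, so there is no exit at all. Taking expectations of the second supermartingale gives (3). □

### 5.3 Proof of Lemma 3

*Leaving one row out.* Fix $i$. Let $\tilde x^{(t)}$ be truncated SGD with the same indices, but with every visit to $i$ skipped. This sequence is independent of $a_i$. Put

$$d_t=x^{(t)}-\tilde x^{(t)},\qquad Y_t=n\|d_t\|^2+L^6 .$$

Stop when $x^{(t)}$ leaves $\mathcal B(2\delta_0)$ or $Y_t>L^6\alpha^{1/10}$. The hypothesis gives $\log L=o(\log\alpha)$. So before stopping, $\|d_t\|\le\alpha^{1/10}/\sqrt n$ and both sequences lie in $\mathcal B(3\delta_0)$.

The Sudakov–Fernique inequality gives $\mathbb E\sup_{\|e\|=1}(\sum_j(a_j^Te)^4)^{1/4}\le\sqrt n+(3m)^{1/4}$. With Gaussian concentration and $m\le n^2$, w.h.p. $\sum_j(a_j^Te)^4\le Cn^2$ for all unit $e$. Condition on data satisfying this, (2) and Lemma 1.

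Write $Y_{t+1}=Y_t(1+X_{i_t})$. We have $|X_i|\le C$. For $j\ne i$, the secant slopes satisfy $|\lambda_j|\le CL^2$, so

$$|X_j|\le CL^4\,\frac{(a_j^Td_t)^2}{n\|d_t\|^2}\le CL^4$$

(with $X_j=0$ if $d_t=0$). Lemma 1(a), corrected for the single term $j=i$, gives $\mathbb E_jX_j\le CL^4/m$. The fourth-moment bound gives $\mathbb E_jX_j^2\le CL^8/m$.

Let $q=\lfloor\log\alpha/(10\log L)\rfloor$. From $(1+X)^q\le1+qX+q^2X^2\max(1,1+X)^{q-2}$ we obtain

$$\mathbb E_{i_t}Y_{t+1}^q\le(1+L^{5q}/m)\,Y_t^q,\qquad(1+L^{5q}/m)^{T_*}\le\exp(C\ell^2/\sqrt\alpha)\le2 .$$

By Ville's inequality, the stopped $Y_t$ exceeds $L^6\alpha^{1/10}$ by time $T_*$ with probability at most $2\alpha^{-q/10}\le n^{-3}$. Together with Lemma 2, this shows that w.h.p. $\|d_t\|\le\alpha^{1/10}/\sqrt n$ for all $i$ and $t\le T_*$.

The vector $\Delta_i(\tilde x^{(t)})$ is independent of $a_i$. So w.h.p., for all $i$ and $t\le T_*$,

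$$|a_i^T\Delta_i(x^{(t)})|\le\ell\,\|\Delta_i(\tilde x^{(t)})\|+\|a_i\|\,\alpha^{-1/3}\|d_t\|\le\alpha^{-1/5}. \tag{8}$$

*Motion between visits.* Let $\zeta_t$ be

$$-\mu\,\mathbf 1\{i_t\ne i\}\,\phi_L(u_{i_t},s_{i_t}(t))\,a_i^Ta_{i_t}$$

minus its mean given the data and the past. If $i_t\ne i$, then

$$s_i(t+1)-s_i(t)=-\mu\big(\rho_ts_i(t)-\sigma_tu_i\big)-\mu a_i^T\Delta_i(x^{(t)})+\zeta_t,$$

where $\rho_t=3\|x^{(t)}\|^2-1$ and $\sigma_t=2\langle x^{(t)},x^\star\rangle$ lie in $[1.9,2.1]$. By (8), the middle terms have total modulus $o(1)$ up to time $T_*$.

Both $|\zeta_t|$ and the whole increment are at most $C\mu L^3\sqrt{n\ell}\le n^{-1/3}$. By Lemma 1(b), $\zeta_t$ has conditional variance at most $C\mu\eta$ until the exit from $\mathcal B(2\delta_0)$. Freedman's inequality and a union bound give the following w.h.p. For all $i$, the sum of $\zeta$ over any $N$ consecutive times before $T_*$ has modulus at most $C_1\sqrt{\eta\ell}\,(1+\mu N)$.

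Set $\varrho=2C_1\sqrt{\eta\ell}$, which is bounded below, and let $Q=\max\{|s_i(t')|,1.2|u_i|+\varrho\}$. Suppose $s_i(t)>Q$. Let $t''\in[t',t)$ be the last time with $s_i\le Q$, and let $N=t-t''-1$. After $t''$ we have $\rho s_i-\sigma u_i\ge1.9\varrho$. Hence

$$s_i(t)\le Q+o(1)-1.9\mu\varrho N+\tfrac12\varrho(1+\mu N)\le Q+\varrho .$$

The other sign is symmetric. □

### 5.4 Proof of Lemma 4

At a step with $s=s_{i_t}(t)$ and $\kappa=\kappa_t$, the quantity $n\|x\|^2$ changes by at least $2\kappa s+0.9\kappa^2$. If $|\kappa|\ge5|s|$, this is at least $\kappa^2/2$. Otherwise $s^2\le u_{i_t}^2+5/\eta\le C\ell$, and $2\kappa s+0.4\kappa^2\ge-2.5s^2$. In either case,

$$n\|x^{(t+1)}\|^2-n\|x^{(t)}\|^2\ge\kappa_t^2/2-C\ell. \tag{9}$$

Since $T\le n$, a run that is not calm has $\|x^{(T)}\|^2\ge\ell^2/3$.

The sets $\{a:|a^Tx|\ge\|x\|/4\}$ have Gaussian measure above $0.8$ and form a class of VC dimension $O(n)$. As $m\ge C_0n$, w.h.p. each of them contains at least half of the rows. So whenever $\|x^{(t)}\|\ge\ell/2$, we have $|\kappa_t|\ge c\ell^2$ with conditional probability at least $1/2$.

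By (9), while $\|x^{(t)}\|\ge\ell/2$, the process $n\|x^{(t)}\|^2$ dominates a random walk with equally likely steps $c\ell^4$ and $-C\ell$. That walk tends to infinity almost surely. It ever falls $n\ell^2/12$ below its starting point with probability at most $e^{-cn}$. □

### 5.5 Proof of Lemma 5

Let $M=M_j(t)$. By (5), $|s_j(t)|\le3\nu M$, so $|\kappa_t|\le\ell^2M^3$. Thus $\ell M_j$ is at most cubed by each visit, which gives the last assertion.

For the lower bound, use induction over visits and suppose $M>\ell^{10}$. The previous visit $\tau$ set the record: either it was the first to exceed $\ell^{10}$, or the induction hypothesis applies to it. So $|\kappa_\tau|=M$, which forces $|s_j(\tau)|\le C(M\ell)^{1/3}=o(M)$. By (5),

$$|s_j(t)|\ge(1-o(1))M-|\xi_j(t)|-|\xi_j(\tau)|\ge0.7M .$$

Hence $|\kappa_t|\ge\eta M^3/10\ge M^3/\ell^2$. □

### 5.6 A decoupling lemma

Lemmas 6 and 7 rest on the following estimate. Put

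$$L=\Lambda_{r_1},\qquad\gamma=(T/n)^{1/3},\qquad W(t)=1+\frac{2\nu}{\sqrt n}\sum_{j:\,M_j(t)>L}M_j(t).$$

Here $\log L=O(\ell^{1-\varepsilon}\log\ell)$ and $\gamma\le e^{-c\ell/k}$. So any fixed power of $L^\nu$ is negligible against any fixed positive power of $1/\gamma$. In a calm run, Cauchy–Schwarz gives $W(t)\le\ell^2\sqrt T$.

**Lemma 8.** *W.h.p. the following hold for all $t\le T$.*

*(a) If all kicks before $t$ have modulus at most $L$, then $|\xi_j(t)|\le\sqrt\gamma$ for all $j$.*

*(b) If the run is calm, $S$ is any set of at most $T$ rows, and $t_j\le t$ for $j\in S$, then*

$$\sum_{j\in S}|\xi_j(t_j)|\le\ell\sqrt{|S|}\,W(t)+\ell^3|S|+2\gamma\sqrt{|S|}\Big(\sum_{\tau<t,\ i_\tau\in S}\kappa_\tau^2\Big)^{1/2}.$$

*Proof.* Condition on an index sequence with at most $\nu$ visits to each row before $T$.

*Step 1: interaction matrices.* By the singular value bound and a union bound, w.h.p. the Gram matrix of every set of at most $2T$ rows, divided by $n$, is within $C\sqrt{T\ell/n}$ of the identity. Take a list of at most $T$ pairs $(j,t')$, with $t'\le T$, in which each row occurs at most $\nu$ times. Define

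$$E_{(j,t'),\tau}=\mathbf 1\{\tau<t'\}\,\mathbf 1\{i_\tau\ne j\}\,a_j^Ta_{i_\tau}/n,\qquad0\le\tau<T.$$

Without the first indicator, this matrix has norm at most $C\nu\sqrt{T\ell/n}$. Splitting by the first binary digit at which $\tau$ and $t'$ differ writes that indicator as a sum of $O(\ell)$ block-diagonal masks. None of these masks increases the norm. Hence $\|E\|\le C\nu\ell\sqrt{T\ell/n}\le\gamma$.

Let $E_0$ correspond to the list $(i_\tau,\tau)_{\tau<T}$, and $E_S$ to the list $(j,t_j)_{j\in S}$. Then $(E_0\kappa)_\tau=\xi_{i_\tau}(\tau)$ and $(E_S\kappa)_j=\xi_j(t_j)$.

*Step 2: treating large kicks as inputs.* Let $\psi_j(s)$ be $-\eta\phi(u_j,s)$ clipped to $[-L,L]$. It is $L$-Lipschitz, since its slope is $O(\ell+L^{2/3})$ wherever it is not clipped. Define $F:\mathbb R^T\to[-L,L]^T$ recursively by

$$F(\xi)_\tau=\psi_j\Big(s_j(0)+\xi_\tau+\frac{\|a_j\|^2}n\sum_{\tau'<\tau,\ i_{\tau'}=j}F(\xi)_{\tau'}\Big),\qquad j=i_\tau .$$

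This map acts separately on the visits to each row. Induction over those visits shows that it is $\sqrt\nu\,(3L)^\nu$-Lipschitz. So $g\mapsto F(E_0g)$ is $\frac12$-Lipschitz. Its coordinate $\tau$ depends only on earlier coordinates of $g$.

Let $e=\kappa-F(E_0\kappa)$, and let $e^t$ be $e$ with the coordinates $\tau\ge t$ set to zero. By (5), $e^t_\tau=0$ unless $M_{i_\tau}(t)>L$, and in that case $|e^t_\tau|\le2M_{i_\tau}(t)$. In a calm run, therefore, $e^t\in\mathcal C_{\lceil W(t)\rceil}$, where

$$\mathcal C_W=\{b\in\mathbb R^T:\ \|b\|_2\le\ell^2\sqrt n,\ \|b\|_1\le W\sqrt n\}.$$

*Step 3: leaving out $S$.* Let $P$ set to zero the coordinates at visits to $S$. For $b\in\mathbb R^T$, let $g(b)$ be the solution of the recursion

$$g=P\big(F(E_0g)+b\big),\qquad\text{and put}\qquad y_{t'}(b)=\frac1n\sum_{\tau<t'}g(b)_\tau\,a_{i_\tau}.$$

As functions of $b$, these do not involve the rows in $S$. By Step 2, $g$ is 2-Lipschitz and $\|g(0)\|\le L\sqrt T$. The matrix with columns $a_{i_\tau}$ has norm at most $2\sqrt{\nu n}$. Hence, for all $t'\le T$ and all $b,b'$,

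$$\|y_{t'}(b)-y_{t'}(b')\|\le4\sqrt{\nu/n}\,\|b-b'\|,\qquad\|y_{t'}(0)\|\le\gamma. \tag{10}$$

On the coordinates $\tau<t$ we have

$$\kappa-g(e^t)=(I-P)\kappa+P\big(F(E_0\kappa)-F(E_0g(e^t))\big).$$

So on those coordinates $\|\kappa-g(e^t)\|\le2\|(I-P)\kappa\|$. Since $(E_Sg(b))_j=a_j^Ty_{t_j}(b)$, this gives

$$\Big(\sum_{j\in S}\big|\xi_j(t_j)-a_j^Ty_{t_j}(e^t)\big|^2\Big)^{1/2}\le2\gamma\Big(\sum_{\tau<t,\ i_\tau\in S}\kappa_\tau^2\Big)^{1/2}. \tag{11}$$

*Step 4: a bound uniform over inputs.* Fix $S$, the times $t_j$, signs $\sigma_j$ and an integer $1\le W\le n$. Whether (10) holds is determined by the rows outside $S$. Condition on those rows, assuming that it does. Then

$$Z(b)=\sum_{j\in S}\sigma_j\,a_j^Ty_{t_j}(b)$$

is a centered Gaussian process. Its $L^2$ increments are at most $4\sqrt{\nu|S|/n}\,\|b-b'\|$. On $\mathcal C_W$ its standard deviations are at most $5\ell^2\sqrt{\nu|S|}$.

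Compare $Z$ with a linear Gaussian process on the $\ell_1$ ball. The Sudakov–Fernique inequality gives $\mathbb E\sup_{\mathcal C_W}Z\le C\sqrt{\nu\ell|S|}\,W$. By Gaussian concentration, except with probability $n^{-10|S|}$,

$$\sup_{\mathcal C_W}Z\le C\sqrt{\nu\ell}\,\big(\sqrt{|S|}\,W+\ell^2|S|\big).$$

For a given size $|S|$ there are at most $n(2m(T+1))^{|S|}\le n^{4|S|}$ choices, so w.h.p. the bound holds for all of them. As $\sqrt{\nu\ell}=o(\ell)$, combining it with (11) proves (b).

For (a), we have $e^t=0$. Take $S=\{j\}$. By independence and (10), w.h.p. $|a_j^Ty_t(0)|\le\ell\gamma$ for all $j$ and $t$. Then (11) gives $|\xi_j(t)|\le\ell\gamma+2\gamma\sqrt\nu L\le\sqrt\gamma$. □

### 5.7 Proof of Lemma 6

*Escaping points are dense when $v^2>2$.* This also follows from [CBGA23]; here is a short proof. Let $\lambda=1+v^2>3$ and $B=\sqrt{\lambda+1}$. Orbits of $f_v$ that leave $[-B,B]$ tend to infinity. Both critical points leave, because $4\lambda^3/27>\lambda+1$.

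Suppose that a nontrivial interval contains no escaping point. All its images then lie in $[-B,B]$ and avoid the critical points, so $f_v$ is monotone on each of them. The identity

$$f_v'(z)^2(B^2-z^2)-9\big(B^2-f_v(z)^2\big)=(B^2-z^2)(\lambda-3)(\lambda+3+3z^2)$$

shows that their lengths in the metric $dz/\sqrt{B^2-z^2}$ at least triple at every step. This is impossible, since the total length is $\pi$.

*Many rows start near an escaping point.* By passing to subsequences, we may assume that $\langle x^{(0)},x^\star\rangle\to\rho$ and $\operatorname{dist}(x^{(0)},\mathbb Rx^\star)\to\sigma\ge\delta$. Choose $v_*$ slightly above $\sqrt2$ and an escaping point $z_*$ close to $\rho v_*$. Choose a small fixed neighborhood $\mathcal Q$ of $(v_*,z_*)$ on which $v^2\le3$,

$$v^2+(z-\rho v)^2/\sigma^2\le2+\varepsilon',$$

and a fixed iterate of $f_v$ has modulus at least 11. The Gaussian density then gives

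$$\mathbb P\big(\sqrt\eta\,(u_j,s_j(0))\in\mathcal Q\big)\ge c\,e^{-(1+\varepsilon'/2+o(1))/\eta}\ge n^{-\beta-\varepsilon'/2-o(1)}.$$

*The rows decouple over a short time.* Let $T_0=\lceil mn^{-1/\sqrt k}\rceil\le w$. W.h.p. no row has more than $2\sqrt k$ visits before $T_0$. Suppose that all kicks before a time $t<T_0$ have modulus at most $L$. By Lemma 8(a), no row is disturbed by time $t$. By Lemma 5, $|\kappa_t|\le\ell^{11\cdot3^{2\sqrt k}}\le L$. So by induction, $|\xi_j(t)|\le\sqrt\gamma$ for all $j$ and $t\le T_0$.

By (5), the values of $z=\sqrt\eta\,s_j$ at successive visits to row $j$ therefore obey

$$z'=z-(1+o(1))(z^2-v^2)z+o(1),$$

starting from $\sqrt\eta\,s_j(0)+o(1)$. A row that starts in $\mathcal Q$ reaches $|z|\ge10$ after $O(1)$ visits. After that, $|z|$ is at least squared by each visit. So the row makes an undisturbed kick of modulus at least $\Lambda_0=\ell^{11}$ within $O(\log k)$ visits.

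Let $r_0=\lceil k^{1/4}\rceil$. A given row has at least $r_0$ visits before $T_0$ with probability at least $\frac12(T_0/(r_0m))^{r_0}=n^{-o(1)}$. These events are pairwise negatively correlated, and they are independent of the data. The number of rows that start in $\mathcal Q$ and have at least $r_0$ visits thus has mean at least $n^{1-\beta-\varepsilon'/2-o(1)}$, and variance at most its mean. By Chebyshev's inequality, w.h.p. it exceeds $n^{1-\beta-\varepsilon'}=n^{\theta'+\varepsilon'}$. □

### 5.8 Proof of Lemma 7

Sort the disturbed rows into classes $[M',2M')$, with $M'=2^i\ell^{10}$, by their record at the time of disturbance. A calm run involves only the first $\ell$ classes.

Fix a class and $N\ge\ell^2$. Consider the first $N$ rows to become disturbed in that class, breaking ties by row number. At each step, the conditional probability of visiting one of them that is already disturbed is at most $N/m$. So more than $N/2$ of them are visited while disturbed, before $T$, with probability at most $(2eT/m)^{N/2}\le e^{-N}$. W.h.p. this happens for no class and no $N$.

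Now suppose that the run is calm, and that $N\ge\ell^2$ rows of a class are disturbed by time $t$. Choose a set $S$ of $\min\{\lceil N/2\rceil,T\}$ of them that are not visited again before $T$, and let $t_j$ be their times of disturbance. All their kicks have modulus below $2M'$. Writing $W=W(t)$, Lemma 8(b) gives

$$|S|M'/10\le\ell\sqrt{|S|}\,W+\ell^3|S|+4\gamma\sqrt\nu\,M'|S| .$$

Hence $|S|\le400\ell^2W^2/M'^2<T$, and so $N\le800\ell^2W^2/M'^2$.

Let $D(M,t)$ count the rows that are disturbed by time $t$ and had record at least $M$ when they became disturbed. Summing over classes,

$$D(M,t)\le\ell^4+\ell^3W^2/M^2. \tag{12}$$

It remains to bound $W$. By Lemma 5, each row counted in $U_{r_1}(T)$ has at least $r_1$ visits. The expected number of such rows is at most $m(T/m)^{r_1}\le n^{1-9\varepsilon+o(1)}$. So w.h.p. $U_{r_1}(T)\le n^{1-8\varepsilon}$.

Let $r_2\ge r_1$ be the largest index with $\Lambda_{r_2}\le n^{3\varepsilon}$, and write $U_r=U_r(t)$. Every row with $M_j(t)>L$ is of one of three kinds:

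- it is disturbed;
- it is counted in $U_{r_2}$;
- it is counted in $U_{r_1}$ and has $M_j(t)\le n^{3\varepsilon}$.

For the first two kinds, use Cauchy–Schwarz and calmness. This gives

$$W\le1+2\nu\ell\sqrt{D(\ell^{10},t)+U_{r_2}}+2\nu\,n^{3\varepsilon-1/2}U_{r_1},$$

and therefore

$$W^2\le\ell^3\big(1+D(\ell^{10},t)+U_{r_2}+n^{-2\varepsilon}U_{r_1}\big).$$

By (12), $D(\ell^{10},t)\le\ell^4+\ell^{-17}W^2$. Absorbing the last term on the left, we get

$$W^2\le\ell^8+2\ell^3\big(U_{r_2}+n^{-2\varepsilon}U_{r_1}\big).$$

Substitute this into (12) with $M=\Lambda_r\ge\ell^{11}$. If $r\le r_2$, use $U_{r_2}\le U_r$. If $r>r_2$, use $U_{r_2}/\Lambda_r^2\le n^{-6\varepsilon}U_{r_1}$. In both cases,

$$D_r(t)\le2\ell^4+U_r/\ell+n^{-2\varepsilon}U_{r_1}.\qquad\square$$
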